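\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{stmt}{\hspace*{-0.33em}}[section]
\newenvironment{Lemma}{\begin{stmt}\textbf{\upshape Lemma.} }{\end{stmt}}
\newenvironment{Theorem}{\begin{stmt}\textbf{\upshape Theorem.} }{\end{stmt}}
\newenvironment{Cor}{\begin{stmt}\textbf{\upshape Corollary.} }{\end{stmt}}
\newenvironment{Prop}{\begin{stmt}\textbf{\upshape Proposition.} }{\end{stmt}}
\newenvironment{Para}[1]{\begin{stmt}\upshape\textbf{#1.} }{\end{stmt}}
\newenvironment{Proof}{\par\noindent\textbf{Proof.} }{\hfill$\Box$\par\medskip}

\newcommand{\CC}{\mathcal C}
\newcommand{\XX}{\mathcal X}
\newcommand{\YY}{\mathcal Y}
\newcommand{\E}{\mathbf E}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\nrm}{\mathrm{norm}}
\newcommand{\stat}{\mathrm{static}}

\title{\textsc{Convergence of Discrete MDL\\ from a Single Chain Rule}}
\author{Claude}
\date{Autonomous unpublished manuscript}

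\begin{document}
\maketitle

\begin{abstract}\noindent
We give a short proof of Poland and Hutter's convergence theorem for
sequence prediction by two-part MDL. The theorem concerns an arbitrary
countable class of semimeasures in which the true measure $\mu$ has prior
weight $w_\mu$. It bounds the total expected square error of four
predictors (dynamic or static, normalized or not) by multiples of
$w_\mu^{-1}$. We show that the usual proof of Solomonoff's theorem for
Bayes mixtures works for MDL as well, once relative entropy is replaced by
its version for unnormalized vectors. One telescoping sum and Pinsker's
inequality then give all four bounds. The argument needs no Bayes mixture,
no estimates of normalizers, and no triangle inequalities between
predictors. It also lowers the constants from $2,8,21,32$ to $1,2,4,4$.
\end{abstract}

\centerline{\small\textbf{Keywords}}
\begin{quote}\small
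Two-part MDL, Sequence Prediction, Semimeasures, Convergence in Mean Sum,
I-divergence, Chain Rule.
\end{quote}

\section{Introduction}

A learner who follows the Minimum Description Length (MDL) principle
\cite{WB68,Ris78} explains the data by the model that gives the shortest
two-part code. A Bayesian learner keeps all models and averages them. In
terms of probabilities, the first takes the \emph{maximum} of the weighted
likelihoods and the second takes their \emph{sum}. Suppose that both have
to predict a sequence drawn from a measure $\mu$, which belongs to a
countable model class and has weight $w_\mu$. For the sum, Solomonoff's
theorem \cite{Sol78,Hut01} bounds the total expected square error by
$\ln w_\mu^{-1}$. Its proof has two steps: the chain rule for relative
entropy, and Pinsker's inequality. Our aim is a proof of the same shape for
the maximum.

The convergence theorem for the maximum is due to Poland and Hutter
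\cite{PH04}. It makes no independence or stationarity assumption, and it
admits semimeasures as models, so it covers universal sequence prediction.
For the \emph{normalized dynamic} predictor they bound the error by
$w_\mu^{-1}+\ln w_\mu^{-1}\le 2w_\mu^{-1}$ \cite[Th.~4.3]{PH04}. For the
\emph{dynamic}, \emph{static} and \emph{normalized static} predictors they
obtain $8w_\mu^{-1}$, $21w_\mu^{-1}$ and $32w_\mu^{-1}$
\cite[Cor.~5.2]{PH04}. Their proof first shows that the Bayes mixture minus
the maximum is a semimeasure. From this it derives a series of cumulative
estimates for normalizing factors, in which gains and losses of mass are
treated separately. Finally it passes from each predictor to the next by
the triangle inequality.

We know of no other route to these bounds. The journal version
\cite{PH05a} keeps the same proof. It notes that for classes of measures the
maximum never loses mass, which shortens the proof of the first bound; that
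case is written out in \cite{PH05b}. Hutter \cite{Hut09} proves almost sure
convergence in total variation for classes of measures, by an asymptotic
argument. Milovanov \cite{Mil20} obtains a larger cumulative bound for a
variant of MDL in which model complexity is penalized more heavily. Li,
Mao, Teng and Yang \cite{LMTY26} treat approximate minimization, and for the
standard penalty they use the static bound of Poland and Hutter as an
ingredient.

The obstacle to Solomonoff's argument is that the predictions of a maximum
can add up to more than one, so their relative entropy can be negative. We
therefore use the I-divergence of nonnegative vectors (see \cite{Csi91}),
which is nonnegative term by term. Its chain rule has an additional cross
term. Our main observation is that \emph{this term is nonnegative, and can
be dropped, once the maximum is divided by $w_\mu$}. The resulting bound
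controls all four predictors, and it lets us dispose of semimeasures by the
standard device of an extra symbol. All tools are proved below.

Section \ref{secPN} collects these tools, and Section \ref{secMDL} defines
the predictors. The proof occupies Section \ref{secDyn} for dynamic MDL and
Section \ref{secStat} for static MDL. Section \ref{secNorm} recovers the
normalizer estimates of \cite{PH04} as a by-product, and Section
\ref{secCon} concludes.

\section{Prerequisites and Notation}\label{secPN}

Fix a finite alphabet $\XX$. We write $\XX^*$ for the set of finite
strings, $\epsilon$ for the empty string, and $x_{<t}=x_1\ldots x_{t-1}$.
A function $\nu:\XX^*\to[0,1]$ is a \emph{semimeasure} if
$\nu(x)\ge\sum_{a\in\XX}\nu(xa)$ for every $x$. It is a \emph{measure} if
these are all equalities and $\nu(\epsilon)=1$. For $\nu(x)>0$ put
$\nu(a|x)=\nu(xa)/\nu(x)$.

Throughout, $\CC$ is a countable class of semimeasures with weights
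$w_\nu>0$, $\sum_\nu w_\nu\le1$, and the data are drawn from a measure
$\mu\in\CC$. Nothing else is assumed. Expectations refer to $\mu$, that is,
$\E f(x_{<t})$ is the sum of $\mu(x)f(x)$ over the $x\in\XX^{t-1}$ with
$\mu(x)>0$. The \emph{total error} of a predictor $\varphi$ is
\[
  \Err(\varphi)=\sum_{t=1}^\infty\E\sum_{a\in\XX}
  \big(\mu(a|x_{<t})-\varphi(a|x_{<t})\big)^2 .
\]
If it is finite, $\varphi$ is said to converge to $\mu$ \emph{in mean sum}.
The series of square errors is then finite almost surely, so
$\varphi(a|x_{<t})-\mu(a|x_{<t})\to0$ almost surely for every $a\in\XX$.

\begin{Para}{Definition}
For numbers $u,v\ge0$ let
\[
  d(u,v)=u\ln\frac uv-u+v,
\]
where $d(0,v)=v$, and $d(u,0)=\infty$ for $u>0$. The \emph{I-divergence} of
two nonnegative vectors with the same finite index set is
$D(u\|v)=\sum_a d(u_a,v_a)$.
\end{Para}

Since $d(u,u)=0$ and $\partial_vd(u,v)=1-u/v$, we have $d\ge0$, and
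$d(u,v)$ increases in $v$ for $v\ge u$. For probability vectors, $D$ is the
ordinary relative entropy, and we denote their variation distance by
\[
  \tau(u,v)=\sum_a(u_a-v_a)^+=\sum_a(v_a-u_a)^+,\qquad z^+=\max\{z,0\}.
\]
The next lemma is Pinsker's inequality. We include the familiar proof by
strong convexity of the negative entropy, since we need the inequality for
vectors of mass less than one too.

\begin{Lemma}\label{lemPinsker}
$(i)$ If $u,v$ are nonnegative vectors, each with sum at most one, then
$\big(\sum_a|u_a-v_a|\big)^2\le2D(u\|v)$.\\
$(ii)$ If $u,v$ are probability vectors, then
$\sum_a(u_a-v_a)^2\le2\tau(u,v)^2\le D(u\|v)$.
\end{Lemma}

\begin{Proof}
$(i)$ We may assume that $D(u\|v)$ is finite and omit the indices with
$u_a=v_a=0$, so that all $v_a>0$. Taylor's formula for $d(\cdot,v_a)$ at
$v_a$ gives
\[
  D(u\|v)=\int_0^1(1-\theta)\sum_a
  \frac{(u_a-v_a)^2}{\theta u_a+(1-\theta)v_a}\,\mathrm d\theta .
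\]
The denominators add up to at most one. By Cauchy--Schwarz, the inner sum
is therefore at least $(\sum_a|u_a-v_a|)^2$.

$(ii)$ The positive entries of $u-v$ add up to $\tau$, so their squares add
up to at most $\tau^2$. The same holds for $v-u$. The second inequality is
$(i)$, as $\sum_a|u_a-v_a|=2\tau$.
\end{Proof}

\begin{Para}{The Extra Symbol}
As usual (see e.g.\ \cite[Ch.~4]{LV97}), the mass lost by a semimeasure can
be assigned to a new symbol $\bot$. Let $\YY=\XX\cup\{\bot\}$. For
$\nu\in\CC$, $x\in\XX^*$ and $k\ge1$ put
$\nu(x\bot^k)=\nu(x)-\sum_{a\in\XX}\nu(xa)$, and let $\nu$ vanish on all
other strings that contain $\bot$. Then for all $y\in\YY^*$ and $n\ge0$,
\begin{equation}\label{eqAdd}
  \sum_{a\in\YY}\nu(ya)=\nu(y),\qquad\text{and hence}\qquad
  \sum_{z\in\YY^n}\nu(z)=\nu(\epsilon)\le1 .
\end{equation}
No value on $\XX^*$ has changed, and $\mu$ vanishes outside $\XX^*$.
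\end{Para}

\section{MDL Estimator and Predictions}\label{secMDL}

The \emph{two-part MDL estimator} is
\[
  \varrho(y)=\max_{\nu\in\CC}w_\nu\nu(y),\qquad y\in\YY^*.
\]
The maximum exists because the weights are summable. Let $\nu^y$ be any
model that attains it; ties may be broken arbitrarily. On $\XX^*$ these are
the objects defined in \cite{PH04}, and so are the following predictors.

\begin{Para}{Definition}
Let $\mu(x)>0$, so that $x\in\XX^*$ and $\varrho(x)>0$. The \emph{dynamic}
and the \emph{static} MDL predictor are
\[
  \varrho(a|x)=\frac{\varrho(xa)}{\varrho(x)}
  \qquad\text{and}\qquad
  \varrho^{\stat}(a|x)=\nu^x(a|x)=\frac{w_{\nu^x}\nu^x(xa)}{\varrho(x)} .
\]
If $\varphi$ is either of them, its \emph{normalized} version is
$\varphi_{\nrm}(a|x)=\varphi(a|x)/\sum_{b\in\XX}\varphi(b|x)$ for
$a\in\XX$.
\end{Para}

Normalization is over the original alphabet $\XX$. The denominator is
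positive for the dynamic predictor, because $\varrho\ge w_\mu\mu$. If it
vanishes for the static predictor, any probability vector on $\XX$ may be
taken as $\varrho^{\stat}_{\nrm}(\cdot|x)$.

For a history $x$ with $\mu(x)>0$ we abbreviate
\[
  p_a=\mu(a|x),\quad q_a=\varrho(a|x),\quad s_a=\varrho^{\stat}(a|x)
  \quad(a\in\YY),\qquad \delta(x)=D(p\|q).
\]
By (\ref{eqAdd}), $p$ and $s$ are probability vectors on $\YY$, and
$p_\bot=0$. From $w_{\nu^x}\nu^x(xa)\le\varrho(xa)\le\varrho(x)$ we get
\begin{equation}\label{eqOrder}
  s_a\le q_a\le1\qquad(a\in\YY).
\end{equation}
Moreover $p_a>0$ implies $q_a>0$, so $\delta(x)$ is finite.

\section{Dynamic MDL}\label{secDyn}

The following lemma is the only step of the proof that relates different
times to each other.

\begin{Lemma}\label{lemChain}
$\displaystyle\sum_{t=1}^\infty\E\,\delta(x_{<t})\le w_\mu^{-1}-1$.
\end{Lemma}

\begin{Proof}
Put $r=\varrho/w_\mu$. For all $y\in\YY^*$ and $n\ge0$,
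\begin{equation}\label{eqThree}
  r(y)\ge\mu(y),\qquad
  \sum_{a\in\YY}r(ya)\ge r(y),\qquad
  \sum_{z\in\YY^n}r(z)\le w_\mu^{-1}.
\end{equation}
The first inequality holds because $\mu\in\CC$. The other two follow from
(\ref{eqAdd}), using $\varrho(ya)\ge w_{\nu^y}\nu^y(ya)$ and
$\varrho(z)\le\sum_\nu w_\nu\nu(z)$ respectively. Let
$D_n=\sum_{z\in\YY^n}d(\mu(z),r(z))$. As $r\ge\mu$, no logarithmic term in
$D_n$ is positive, so
\begin{equation}\label{eqRange}
  0\le D_n\le\sum_{z\in\YY^n}\big(r(z)-\mu(z)\big)\le w_\mu^{-1}-1 .
\end{equation}
If $\mu(x)>0$, then $\mu(xa)=\mu(x)p_a$ and $r(xa)=r(x)q_a$. Expanding the
definition of $d$ gives the chain rule
\[
  d\big(\mu(xa),r(xa)\big)=p_a\,d\big(\mu(x),r(x)\big)+\mu(x)\,d(p_a,q_a)
  +\big(r(x)-\mu(x)\big)(q_a-p_a).
\]
Sum this over $a\in\YY$. The last term becomes
$(r(x)-\mu(x))(\sum_aq_a-1)$, and both factors are nonnegative by
(\ref{eqThree}). Hence
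\[
  \sum_{a\in\YY}d\big(\mu(xa),r(xa)\big)\ \ge\
  d\big(\mu(x),r(x)\big)+\mu(x)\,\delta(x).
\]
For $x\in\YY^*$ with $\mu(x)=0$ this holds without the last summand, since
it then says $\sum_ar(xa)\ge r(x)$. Summing over $x\in\YY^{t-1}$ yields
$\E\,\delta(x_{<t})\le D_t-D_{t-1}$. Now sum over $t$ and apply
(\ref{eqRange}).
\end{Proof}

\begin{Theorem}\label{thDyn}
The dynamic MDL predictors satisfy
\[
  \Err(\varrho_{\nrm})\le w_\mu^{-1}-1
  \qquad\text{and}\qquad
  \Err(\varrho)\le2(w_\mu^{-1}-1).
\]
\end{Theorem}

\begin{Proof}
Fix $x$ with $\mu(x)>0$. Let $Q=\sum_{a\in\XX}q_a$, and let $\bar q$ be the
normalized prediction: $\bar q_a=q_a/Q$ for $a\in\XX$, and
$\bar q_\bot=0$. Then
\begin{equation}\label{eqSplit}
  \delta(x)=D(p\|\bar q)+(Q-1-\ln Q)+q_\bot\ \ge\ D(p\|\bar q),
\end{equation}
so $\sum_a(p_a-\bar q_a)^2\le\delta(x)$ by Lemma \ref{lemPinsker}$(ii)$.
Since $q_a\le1$, Lemma \ref{lemPinsker}$(i)$ applies to each single
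coordinate and gives $(p_a-q_a)^2\le2d(p_a,q_a)$. Thus
$\sum_a(p_a-q_a)^2\le2\delta(x)$. Both claims now follow from Lemma
\ref{lemChain}.
\end{Proof}

The first bound contains \cite[Th.~4.3]{PH04} and removes its logarithmic
term. The lower bound example of Poland and Hutter shows that Lemma
\ref{lemChain} can hold with equality.

\begin{Para}{Example}\label{exSharp}
\cite[Ex.~4.4]{PH04} On $\XX=\{0,1\}$, let $\mu$ be the point mass at
$1^\infty$ and $\nu_i$ the point mass at $1^{i-1}0^\infty$, for
$1\le i<N$. Give each of these $N$ models weight $1/N$. At every time
$t<N$ we have $(p_0,p_1,p_\bot)=(0,1,0)$ and $(q_0,q_1,q_\bot)=(1,1,0)$, so
$\delta=1$. Afterwards $q=p$. The sum in Lemma \ref{lemChain} is therefore
$N-1=w_\mu^{-1}-1$.
\end{Para}

\section{Static MDL}\label{secStat}

The selected model may give probability zero to a possible symbol, so
$D(p\|s)$ can be infinite. But the variation distance can be computed from
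the symbols that $s$ \emph{over}estimates, and $q$ overestimates these at
least as much.

\begin{Theorem}\label{thStat}
Both $\Err(\varrho^{\stat})$ and $\Err(\varrho^{\stat}_{\nrm})$ are at most
$4(w_\mu^{-1}-1)$.
\end{Theorem}

\begin{Proof}
Fix $x$ with $\mu(x)>0$ and let $A=\{a\in\YY:s_a>p_a\}$. On $A$ we have
$p_a<s_a\le q_a$ by (\ref{eqOrder}). Lemma \ref{lemPinsker}$(i)$ for the
restrictions of $p$ and $s$ to $A$, followed by the monotonicity of $d$,
gives
\[
  \tau(p,s)^2=\Big(\sum_{a\in A}(s_a-p_a)\Big)^2
  \le2\sum_{a\in A}d(p_a,s_a)\le2\sum_{a\in A}d(p_a,q_a)\le2\delta(x).
\]
Let $\bar s$ be the normalized static prediction, with $\bar s_\bot=0$.
Since $\bar s\ge s$ on $\XX$ and $p_\bot=0$, we have
$\tau(p,\bar s)=\sum_{a\in\XX}(p_a-\bar s_a)^+\le\tau(p,s)$. By the first
inequality of Lemma \ref{lemPinsker}$(ii)$, the square errors of $s$ and
$\bar s$ are both at most $4\delta(x)$. Apply Lemma \ref{lemChain}.
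\end{Proof}

Together, Theorems \ref{thDyn} and \ref{thStat} give the theorem of Poland
and Hutter \cite[Th.~4.3 and Cor.~5.2]{PH04}, whose bounds appear in the
right-hand column.

\begin{Cor}\label{corAll}
Let $\CC$ be any countable class of semimeasures with positive weights of
sum at most one, and let the true measure $\mu$ belong to $\CC$. However
ties are broken,
\[
\begin{array}{lcrcl}
  \Err(\varrho_{\nrm}) &\le& w_\mu^{-1}-1\phantom{)}
     &\le& w_\mu^{-1}+\ln w_\mu^{-1}\ \le\ 2w_\mu^{-1},\\[3pt]
  \Err(\varrho) &\le& 2(w_\mu^{-1}-1) &\le& 8w_\mu^{-1},\\[3pt]
  \Err(\varrho^{\stat}) &\le& 4(w_\mu^{-1}-1) &\le& 21w_\mu^{-1},\\[3pt]
  \Err(\varrho^{\stat}_{\nrm}) &\le& 4(w_\mu^{-1}-1) &\le& 32w_\mu^{-1}.
\end{array}
\]
In particular, all four predictors converge to $\mu$ in mean sum and almost
surely.
\end{Cor}

In Example \ref{exSharp}, break the tie at each time $t<N$ in favor of
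$\nu_t$. The four predictors then have square errors $\frac12,1,2,2$ at
each of these $N-1$ times. So each of our four constants is within a factor
of two of the best possible one.

\section{Normalizers}\label{secNorm}

The proof of the convergence theorem is complete. The normalizer estimates
on which the original proof rests \cite[Th.~4.5 and 5.1]{PH04} have some
interest of their own, and they too follow from Lemma \ref{lemChain}. Write
$Q(x)=\sum_{a\in\XX}\varrho(a|x)$ and
$S(x)=\sum_{a\in\XX}\varrho^{\stat}(a|x)$. Then $|1-Q(x)|$ and $|1-S(x)|$
are the $\ell_1$ distances on $\XX$ between the two predictors and their
normalized versions.

\begin{Prop}
The sums $\sum_t\E|\ln Q(x_{<t})|$ and $\sum_t\E|1-Q(x_{<t})|$ are each at
most $2(w_\mu^{-1}-1)$, and $\sum_t\E|1-S(x_{<t})|\le w_\mu^{-1}-1$. Hence
the normalizer $\prod_tQ(x_{<t})$ converges almost surely to a finite
positive limit.
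\end{Prop}

\begin{Proof}
The bound for $S$ follows from
$1-S=s_\bot\le q_\bot=d(p_\bot,q_\bot)\le\delta$. For $Q$, put
$\gamma=Q+q_\bot-1$, which is nonnegative by (\ref{eqThree}). The identity
in (\ref{eqSplit}) reads $\delta=D(p\|\bar q)+\gamma-\ln Q$, so
\[
  -\delta\le\ln Q\le Q-1\le\gamma .
\]
Thus $|\ln Q|$ and $|1-Q|$ are at most $\delta+\gamma$. Let
$R_n=\sum_{z\in\YY^n}r(z)$. By (\ref{eqThree}) we have
$\E\,\gamma(x_{<t})\le R_t-R_{t-1}$ and $1\le R_n\le w_\mu^{-1}$. So
$\sum_t\E\,\gamma(x_{<t})\le w_\mu^{-1}-1$, and Lemma \ref{lemChain} gives
the two bounds. In particular $\sum_t\ln Q(x_{<t})$ converges absolutely
almost surely.
\end{Proof}

\section{Conclusions}\label{secCon}

Convergence of discrete MDL follows from the same two steps as convergence
of Bayes mixtures, a chain rule and Pinsker's inequality. The elementary
properties (\ref{eqOrder}) and (\ref{eqThree}) of the maximum already occur
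in \cite{PH04,PH05a}, the second inequality of (\ref{eqThree}) for classes
of measures. The simplification comes from the quantity that is telescoped.
The I-divergence between $\mu$ and $\varrho/w_\mu$ accounts at once for
prediction error, for the surplus mass created when the selected model
changes, and for the mass lost by semimeasures. None of these needs a
cumulative estimate of its own.

The proof also shows where the exponential gap between MDL and Bayes comes
from. To give the cross term in the chain rule the right sign, we scale
$\varrho$ until it lies above $\mu$. Its total mass may then be as large as
$w_\mu^{-1}$, and the excess over the mass of $\mu$ is the bound
$w_\mu^{-1}-1$. Example \ref{exSharp} uses up this excess entirely.

\end{document}
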